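\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Ec}{\mathcal E}

\begin{document}
\title{A Tipping Point in the Management of a Large Dam\\ under Nearly Critical Hawkes Rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
{\bf Abstract} Should a dam be kept lower when storms cluster more strongly? Numerical experiments by Di Girolami, Ga\"igi, Ly Vath and Scotti suggest that it should. We prove that, for a large dam under nearly critical Hawkes rainfall, the answer changes exactly once.
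In our model overtopping destroys the dam, the penalty on the level is convex, and storm sizes have finite variance. The spillway is fast compared with the mean inflow, but slow compared with a large cluster. A constant compulsory release is allowed, and any shortfall is carried forward.
We solve the control problem explicitly in the limit of large capacity, over all adapted policies and without a Markov assumption on the kernel.
We then increase the self-excitation at fixed mean rainfall. The optimal level falls strictly up to a unique tipping point and rises strictly beyond it. This holds if there is no compulsory release, or if that release is at most the mean inflow and the penalty is smallest at the crest. Without compulsory release, a unique tipping point also exists at fixed baseline intensity, and in both cases an exact criterion locates it.
In this regime, therefore, sufficiently strong clustering moves a dam away from flood protection and back towards storage.}

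\section{Introduction}

A reservoir protects against floods with its empty part and against droughts with its full part. When rain arrives in clusters, both floods and dry spells become more severe, and it is not clear in which direction the manager should move the level.

Di Girolami, Ga\"igi, Ly Vath and Scotti \cite{DGLS} turned this dilemma into a stochastic control problem. Their rainfall is a marked Hawkes process \cite{Haw}, and their dam is lost when it is overtopped. They derive the Hamilton--Jacobi--Bellman system and solve it numerically. For the parameters they test, the optimal level decreases with the self-exciting parameter $c$. They infer that dams will serve more and more for flood protection, and less and less as reserves.

Two difficulties stand in the way of a theorem. First, the destruction of the dam makes the problem non-concave, so the usual monotonicity arguments of inventory theory do not apply. Second, increasing $c$ at fixed baseline intensity adds rain. To study clustering itself, with its longer dry spells, the mean rainfall has to be held fixed. We consider both experiments.

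We work with a dam of large capacity $K$ and a branching ratio at distance of order $K^{-1/2}$ from one. This is the scale at which a single cluster can fill the reservoir. Near-criticality has empirical support: Deschatre, Hoffmann and Rosenbaum \cite{DHR} estimate branching ratios between $0.90$ and $0.99$ from rain-gauge data. We assume that the spillway is fast compared with the mean inflow but slow compared with a large cluster. Clustering is measured by $\sigma$, the long-run variance-to-mean ratio of rainfall divided by $K$, which increases with $c$. Under the assumptions of Section \ref{s:control} we obtain the following results.

\begin{itemize}
\item Every asymptotically optimal policy keeps a fraction $x^*(\sigma)$ of the capacity empty. This \emph{flood pool} is the maximiser of an explicit function, and it does not depend on the shape of the kernel (Theorem \ref{t:policy}).
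\item Fix the mean rainfall. Suppose that there is no compulsory release, or that it is at most the mean inflow and the penalty is smallest at the crest. Then $x^*$ increases strictly up to a unique $\hat\sigma$ and decreases strictly afterwards. As $\sigma\to\infty$ it returns to the value it has as $\sigma\to0$ (Theorem \ref{t:tip}). This is our main result. The penalty is otherwise an arbitrary $C^1$ Lipschitz convex function.
\item Without compulsory release, an exact criterion tells on which side of $\hat\sigma$ a dam lies (Proposition \ref{p:locate}). There is then also a unique tipping point at fixed baseline intensity, which is the experiment of \cite{DGLS} (Theorem \ref{t:base}). Both tipping points occur in the model of \cite{DGLS} itself, with its turbine and switching costs, when that model is scaled as above, has no minimum flow, and has a flood pool smaller than the reservoir (Corollary \ref{c:source}).
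\end{itemize}

The reason for the reversal is that the last unit of empty volume is useful only against floods that would \emph{just} overtop the dam. Moderate clustering makes such floods more frequent. Strong clustering moves the rain into floods that no affordable pool could hold. Moreover, a dam that is more likely to be lost anyway is less worth protecting. It is less evident that these effects, together with the dry spells, produce only one turning point. We prove this by showing that the marginal cost of protection is a log-convex function of $1/\sigma$.

Optimal release from a dam with independent inflow increments is a classical subject \cite{Bather,Faddy}. Abramov \cite{Abramov} studied large dams of this kind, and Hasofer \cite{Hasofer} studied the uncontrolled dam with inverse Gaussian input. Yoshioka \cite{Yoshioka} considers reservoir control with clustered jumps. For controlled Hawkes jump-diffusions, Li, Wang and Xi \cite{LWX} prove a dynamic programming principle, and Li and Wang \cite{LW} show that an exit region grows monotonically with the self-excitation. We know of no earlier theorem on how the optimal level of a dam depends on the self-excitation.

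Several of our ingredients are known. Scaling limits of nearly unstable Hawkes processes go back to Jaisson and Rosenbaum \cite{JR}. Their convergence to inverse Gaussian subordinators is the subject of Wang, Xu and Zhu \cite{WXZ}; we include the short computation that we need. Our limiting policy is, in other words, the capital injection rule of Nie, Dickson and Li \cite{NDL}. Proving barrier optimality from the shape of the jump tail is familiar from dividend problems \cite{LR}. The idea that an unavoidable catastrophic risk can reduce precaution appears in Clarke and Reed \cite{CR}. What is new here is the solution of the Hawkes control problem in this regime, and the existence, uniqueness and location of the tipping point.

Section \ref{s:model} describes the rainfall and the dam, and Section \ref{s:control} states the control problem. Section \ref{s:policy} characterises the optimal policy. Section \ref{s:sens} studies its sensitivity to the self-excitation, and Section \ref{s:end} concludes.

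\section{The rainfall and the reservoir}\label{s:model}

Storms occur at times $\Theta_i$. Their sizes $z_i>0$ are independent and identically distributed, with mean $m$ and second moment $m_2<\infty$. The cumulative rainfall is $Z_t=\sum_i z_i\1_{\{\Theta_i\le t\}}$, and the intensity of storms is
\begin{equation}\label{e:lambda}
\lambda_t=b+\ell(t)+\frac nm\int_{(0,t)}\phi(t-s)\,dZ_s .
\end{equation}
Here $b>0$ is the baseline, $n\in[0,1)$ is the branching ratio, and $\phi$ is a probability density on $(0,\infty)$. The deterministic integrable function $\ell\ge0$ accounts for the rain before time $0$. The dynamics $d\lambda_t=a(b-\lambda_t)dt+c\,dZ_t$ of \cite{DGLS} correspond to
\[
\phi(t)=ae^{-at},\qquad n=cm/a,\qquad \ell(t)=(\lambda_0-b)e^{-at}.
\]

We construct $Z$ by the cluster representation of Hawkes and Oakes \cite{HO}. Ancestors arrive at rate $b+\ell(t)$. A storm of size $z$ triggers a Poisson number of storms with mean $nz/m$, after independent delays of density $\phi$. The total volume $W$ of a cluster satisfies $\E W=m/(1-n)$ and $\E W^2=m_2/(1-n)^3$. For a dam of capacity $K$ we put
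\begin{equation}\label{e:rsigma}
r=b\,\E W=\frac{bm}{1-n},\qquad \sigma=\frac{\E W^2}{K\,\E W}=\frac{m_2}{mK(1-n)^2},\qquad \theta=\frac1{2\sigma}.
\end{equation}
Thus $r$ is the mean inflow and $K\sigma$ is the long-run variance-to-mean ratio of rainfall.

The reservoir has unit surface. Its level obeys $dH_t=dZ_t-(\mu+u_t)dt$, where $\mu\ge0$ is a compulsory release and $u_t\in[0,R_K]$ is the flow chosen by the manager. The dam fails when $H\ge K$. We use the convention of the infinitely deep dam: a negative $H$ is a shortfall, which is carried forward and made good by later rain.

From now on, time and volume are measured in units of $K$. We write $Z^K_t=Z_{Kt}/K$ and keep the letter $u$ for the control in the new time. The \emph{empty volume} $X_t=1-H_{Kt}/K$ and the failure time are
\begin{equation}\label{e:X}
X_t=x+\int_0^t(\mu+u_s)\,ds-Z^K_t,\qquad T=\inf\{t\ge0:X_t\le0\},\qquad x>0 .
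\end{equation}

\section{The optimal control problem}\label{s:control}

A control is admissible if it takes values in $[0,R_K]$ and is progressively measurable for the filtration of $Z^K$. Until failure the dam earns $\Ec\ge0$ and pays a penalty $f(X_t)$ per unit of time. Failure costs $P\ge0$, and the discount rate is $\rho>0$. In the original units, the discount rate is $\rho/K$ and the failure cost is $KP$. The payoff is
\[
\E\Big[\int_0^Te^{-\rho t}\big(\Ec-f(X_t)\big)dt-Pe^{-\rho T}\Big]=J_K(x,u)-P,
\]
where
\[
J_K(x,u)=\E\int_0^Te^{-\rho t}g(X_t)\,dt,\qquad g=\Ec+\rho P-f .
\]
The value function is $v_K(x)=\sup_uJ_K(x,u)$. The following assumptions hold throughout.

\begin{description}
\item[(A) Costs.] The function $f:[0,\infty)\to[0,\infty)$ is convex and $C^1$, with $\min f=0$ and $q:=\lim_{y\to\infty}f'(y)\in(0,\infty)$. Moreover $\Ec+\rho P>q\mu/\rho$. We denote by $x_0$ the largest zero of $f$.
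\item[(B) Large dam.] We let $K\to\infty$ with $\phi$, the law of the storm sizes, $r$ and $\sigma$ fixed. Then \eqref{e:rsigma} determines $n$ and $b$. The integral of $\ell$ stays bounded, and
\[
R_K\to\infty,\qquad R_K\,d_K=o(\sqrt K),\qquad\text{where } d_K=\int_0^\infty(t\wedge K)\,\phi(t)\,dt .
\]
\end{description}

The inequality in (A) ensures that the dam is worth keeping even if it never rains. The quadratic penalties of \cite{DGLS} are allowed, once extended affinely beyond $y=1$. If $\phi$ has a finite mean, the condition on the spillway is $1\ll R_K\ll\sqrt K$. If $\int_t^\infty\phi=O(t^{-\alpha})$ with $\frac12<\alpha<1$, it is enough that $1\ll R_K\ll K^{\alpha-1/2}$.

A family of controls $(u^K)$ is \emph{asymptotically optimal} at $x$ if $v_K(x)-J_K(x,u^K)\to0$. We define the optimal level through the behaviour of all such families, without assuming a threshold structure.

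\begin{Definition}\label{d:pool}
For $y,\delta>0$ let
\[
D_K(x,u;y,\delta)=\E\int_0^Te^{-\rho t}\Big(\1_{\{X_t<y-\delta\}}+u_t\1_{\{X_t>y+\delta\}}\Big)dt .
\]
The number $y$ is the \emph{optimal flood pool} if $D_K(x,u^K;y,\delta)\to0$ for all $x,\delta>0$ and every family $(u^K)$ that is asymptotically optimal at $x$. The \emph{optimal level} is then $K(1-y)$.
\end{Definition}

In words, a good manager spends no time above the optimal level and spills no water below it.

\begin{Remark}
At most one $y$ has this property. Given $y_1<y_2$, take $x=(y_1+y_2)/2$ and $\delta=(y_2-y_1)/8$. We shall see that $\E Z^K_t\le rt+o(1)$. Hence, for a small fixed $t$ and all large $K$, we have $\mu t<\delta$ and $\mathbb P(Z^K_t<\delta)\ge1/2$. On this event, either the manager spills at least $\delta$ during $[0,t]$ while $X>y_1+\delta$, or $X<y_2-\delta$ throughout $[0,t]$. So the two quantities $D_K$ cannot both tend to zero.
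\end{Remark}

\section{Characterization of the optimal policy}\label{s:policy}

\subsection{The limit equation}

In the limit, floods will arrive with the inverse Gaussian L\'evy density
\[
\nu(y)=r\sqrt{\theta/\pi}\;y^{-3/2}e^{-\theta y},\qquad y>0 .
\]
We put $\bar\nu(y)=\int_y^\infty\nu$ and $k=\rho+\bar\nu$. Then $\int_0^\infty\bar\nu=r$, the function $k$ is strictly convex and decreasing, and
\[
\Psi(p):=\int_0^\infty(1-e^{-py})\nu(y)\,dy=2r\big(\sqrt{\theta(\theta+p)}-\theta\big).
\]
For $\mu>0$, let $\Phi>\rho/\mu$ be the positive root of $\mu p=\rho+\Psi(p)$, and define
\[
\Sc F(y)=\int_0^\infty\Phi e^{-\Phi z}F(y+z)\,dz .
\]
This operator averages over the drawdown caused by dry spells. For $\mu=0$ we set $\Sc F=F$ and $1/\Phi=0$. In both cases, for the functions to which $\Sc$ is applied below,
\begin{equation}\label{e:S}
(\Sc F)'=\Sc F',\qquad \Sc F=F+\Phi^{-1}(\Sc F)'\qquad\text{on }(0,\infty).
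\end{equation}
Finally, we put
\begin{equation}\label{e:index}
N=\Sc\nu,\qquad Q=\frac{\Sc g}{\Sc k},\qquad \Ic(x,\theta)=\frac{k(x)\,\Sc f'(x)}{N(x)} .
\end{equation}
The index $\Ic$ is the marginal cost of protection. The next proposition says that the pool should be enlarged as long as this cost is less than $g$.

\begin{Proposition}\label{p:pool}
The function $Q$ has a unique maximiser $x^*$ on $(0,\infty)$, and $v^*:=Q(x^*)>0$. The function $\psi=g-v^*k$ is strictly concave, negative on $(0,x^*)$ and zero at $x^*$. For every $x>0$ with $f'(x)\ge0$,
\begin{equation}\label{e:sign}
\operatorname{sign}(x^*-x)=\operatorname{sign}\big(g(x)-\Ic(x,\theta)\big).
\end{equation}
\end{Proposition}

\begin{proof}
By (A), $\Sc g(x_0)\ge\Ec+\rho P-q/\Phi>0$. So $Q$ takes positive values, and it is negative for large $x$. By \eqref{e:S},
\begin{equation}\label{e:Qprime}
(\Sc k)^2Q'=N\,\Sc g-\Sc k\,\Sc f'=Ng-k\,\Sc f' .
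\end{equation}
If $\mu=0$, then $Q(0+)=0$. If $\mu>0$, then $Q$ extends continuously to $0$ and $N(0+)=\infty$, so that $Q(0)>0$ forces $Q'>0$ near $0$. In both cases $Q$ attains a positive maximum $v^*$ at some $x^*>0$.

The functions $\psi$ and $\Sc\psi=(Q-v^*)\Sc k$ are strictly concave. The second is nonpositive and vanishes exactly at the maximisers of $Q$. Hence $x^*$ is unique and $\Sc\psi(x^*)=(\Sc\psi)'(x^*)=0$. The identity $\psi=\Sc\psi-\Phi^{-1}(\Sc\psi)'$ now gives $\psi(x^*)=0$ and $\psi<0$ on $(0,x^*)$.

By \eqref{e:Qprime}, $g-\Ic$ has the sign of $Q'$. For $x>x^*$ we have $Q'\,\Sc k=(\Sc\psi)'+(Q-v^*)N<0$. Let $x<x^*$ with $f'(x)\ge0$. Then $\Sc g(x)\ge\Sc g(x^*)>0$, so $Q(x)>0$ and the function $\Sc g-Q(x)\Sc k$ is concave. It vanishes at $x$ and is positive at $x^*$. Its derivative at $x$, which equals $Q'(x)\Sc k(x)$, is therefore positive.
\end{proof}

Call $F:\R\to\R$ a \emph{test function} if it is $C^1$ with a bounded, uniformly continuous derivative. For such an $F$ put
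\[
\Ac F(y)=\rho F(y)-\mu F'(y)+\int_0^\infty F'(y-z)\,\bar\nu(z)\,dz .
\]
Let $\chi=\Sc\psi$ on $(x^*,\infty)$ and $\chi=0$ on $(-\infty,x^*]$. Let $\Lambda$ be the value of a driftless subordinator with L\'evy density $N$ at an independent exponential time of rate $\rho$. We define
\[
w(y)=\rho^{-1}\,\E\,\chi(y-\Lambda).
\]

\begin{Proposition}\label{p:w}
The function $w$ is a concave test function. It vanishes on $(-\infty,x^*]$, it satisfies $w'<0$ on $(x^*,\infty)$, and $\Ac w=\psi\,\1_{(x^*,\infty)}$.
\end{Proposition}

\begin{proof}
Since $\Sc\psi$ and its derivative vanish at $x^*$, the function $\chi$ is $C^1$ and concave on $\R$. Its derivative is bounded, and negative on $(x^*,\infty)$. As $\mathbb P(\Lambda<\varepsilon)>0$ for all $\varepsilon>0$, these properties pass to $w$. The derivative $w'$ is continuous, monotone and bounded, hence uniformly continuous.

Let $\Psi_N(p)=\int_0^\infty(1-e^{-py})N(y)dy$. For $\mu>0$ and $0<p<\Phi$, Fubini's theorem gives
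\[
\Psi_N(p)=p\int_0^\infty e^{-py}\Sc\bar\nu(y)\,dy=\frac{p\,\Phi}{\Phi-p}\Big(\frac{\Psi(p)}p-\frac{\Psi(\Phi)}\Phi\Big).
\]
With $\rho+\Psi(\Phi)=\mu\Phi$, this yields the Wiener--Hopf identity
\[
\rho-\mu p+\Psi(p)=(1-p/\Phi)\big(\rho+\Psi_N(p)\big).
\]
For $\mu=0$ the identity is trivial. Denote Laplace transforms by a hat. Since $\E e^{-p\Lambda}=\rho/(\rho+\Psi_N(p))$, we have $\hat w=\hat\chi/(\rho+\Psi_N)$. Thus
\[
\widehat{\Ac w}(p)=\big(\rho-\mu p+\Psi(p)\big)\hat w(p)=(1-p/\Phi)\hat\chi(p).
\]
The right side is the transform of $\chi-\chi'/\Phi=\psi\1_{(x^*,\infty)}$. Both this function and $\Ac w$ are continuous, so they coincide.
\end{proof}

\subsection{Asymptotically optimal policies}

A family of admissible controls is a \emph{threshold rule} if there are constants $R'_K\to\infty$ and $\eta_K\to0$ such that
\[
u_t\ge R_K'\ \text{ when }X_t<x^*,\qquad u_t\le\eta_K\ \text{ when }X_t\ge x^* .
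\]
The simplest example is $u_t=R_K\1_{\{X_t<x^*\}}$. It is well defined because there are finitely many storms in bounded time.

\begin{Theorem}\label{t:policy}
Assume (A) and (B). For every $x>0$,
\[
\lim_{K\to\infty}v_K(x)=V(x):=v^*+w(x),
\]
and every threshold rule is asymptotically optimal at $x$. The optimal flood pool is $x^*$.
\end{Theorem}

To avoid the memory of the rainfall, we book each cluster in full when it starts. Let $K\xi$ be the total volume of the clusters whose ancestors come from the term $\ell$ in \eqref{e:lambda}. By (B), $\E\xi=O(K^{-1/2})$. Let $K\bar Z_t$ be the total volume of the other clusters started by the original time $Kt$.

Let $\mathbb G$ be the filtration that reveals the clusters of the first kind at time $0$, and each of the others at its start. It contains the filtration of $Z^K$. In $\mathbb G$, the process $\bar Z$ is compound Poisson with mean $rt$ and L\'evy tail $\bar\nu_K(y)=Kb\,\mathbb P(W>Ky)$. The rain that is booked but has not yet fallen is $G_t=\xi+\bar Z_t-Z^K_t\ge0$. We set
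\[
Y_t=X_t-G_t=x-\xi+\int_0^t(\mu+u_s)ds-\bar Z_t,\qquad \gamma_K=\E\int_0^\infty e^{-\rho t}G_t\,dt .
\]

\begin{Lemma}\label{l:rain}
As $K\to\infty$, $\bar\nu_K\to\bar\nu$ in $L^1(0,\infty)$ and $R_K\gamma_K\to0$.
\end{Lemma}

\begin{proof}
Fix $p>0$. Put $\omega=1-\E e^{-pW/K}$ and $\Psi_K=Kb\,\omega\le rp$. The branching property gives $\omega=\E(1-e^{-z_1y})$ with $y=p/K+n\omega/m$. By \eqref{e:rsigma},
\[
\sqrt K\,y=\frac{\Psi_K}{r}\sqrt{\frac{m\sigma}{m_2}}+o(1).
\]
In particular $y\to0$, and so $(1-n)\omega=mp/K-\frac12m_2y^2(1+o(1))$. Multiplying by $Kr/m$, we obtain
\[
\Psi_K=rp-\frac{\sigma}{2r}\Psi_K^2+o(1).
\]
Hence $\Psi_K\to\frac r\sigma(\sqrt{1+2\sigma p}-1)=\Psi(p)$. Now $\Psi_K/(rp)$ and $\Psi(p)/(rp)$ are the Laplace transforms of the probability densities $\bar\nu_K/r$ and $\bar\nu/r$. The corresponding laws therefore converge weakly. The densities are monotone and $\bar\nu$ is continuous, so they converge pointwise. Scheff\'e's lemma gives convergence in $L^1$.

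The expected rainfall of generation $j$ of a cluster is the measure $mn^j\phi^{*j}$ in time. Writing $\hat\phi=\hat\phi(\rho/K)$ and using $1-\hat\phi^j\le j(1-\hat\phi)$, we get
\[
\gamma_K\le\frac{\E\xi}{\rho}+\frac b{\rho^2}\sum_{j\ge1}mn^j(1-\hat\phi^j)\le\frac{\E\xi}\rho+\frac{r(1-\hat\phi)}{\rho^2(1-n)} .
\]
We have $1-\hat\phi\le\max(1,\rho)\,d_K/K$, and $d_K$ is bounded below. Thus $\gamma_K=O(d_K/\sqrt K)$, and (B) concludes.
\end{proof}

\begin{Lemma}\label{l:dynkin}
For every test function $F$, uniformly over admissible controls,
\begin{equation}\label{e:dynkin}
F(x)=\E\big[e^{-\rho T}F(Y_T)\1_{\{T<\infty\}}\big]+\E\int_0^Te^{-\rho t}\big(\Ac F(X_t)-u_tF'(Y_t)\big)dt+o(1).
\end{equation}
\end{Lemma}

\begin{proof}
Define $\Ac_K$ like $\Ac$, with $\bar\nu_K$ in place of $\bar\nu$. Apply Dynkin's formula in $\mathbb G$ to $e^{-\rho t}F(Y_t)$ up to $t\wedge T$, and let $t\to\infty$. The limit is justified because $F$ grows at most linearly, $u$ is bounded and $\E\sup_te^{-\rho t}\bar Z_t\le r/\rho$. We obtain \eqref{e:dynkin} without error term, but with $\E F(x-\xi)$ in place of $F(x)$ and $\Ac_KF(Y_t)$ in place of $\Ac F(X_t)$. Now
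\[
|\E F(x-\xi)-F(x)|\le\|F'\|_\infty\E\xi,\qquad \|\Ac_KF-\Ac F\|_\infty\le\|F'\|_\infty\|\bar\nu_K-\bar\nu\|_1 .
\]
Also, $\Ac F$ is uniformly continuous. So for each $\eta>0$ there is a constant $C_\eta$ such that $|\Ac F(Y_t)-\Ac F(X_t)|\le\eta+C_\eta G_t$. Lemma \ref{l:rain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:policy}]
The value drops from $v^*$ to $0$ at the crest. We smooth this drop in two ways, taking $F=w+v^*\zeta$ with $\zeta$ a nondecreasing $C^1$ function that goes from $0$ to $1$ on a short interval. For $y$ to the right of that interval,
\begin{equation}\label{e:zeta}
\Ac\zeta(y)=\rho+\int\zeta'(s)\,\bar\nu(y-s)\,ds .
\end{equation}
Below, $C$ denotes constants independent of $\varepsilon$, $K$ and the control. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

\smallskip
\emph{Upper bound.} Fix $\delta\in(0,x^*)$ and $0<\varepsilon\le\delta/4$, and let $\zeta$ rise on $[-2\varepsilon,-\varepsilon]$. Then $F(x)=V(x)$. Since $Y_T\le X_T\le0$, we have $F(Y_T)\ge0$.

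By \eqref{e:zeta}, $\Ac\zeta(y)\ge k(y+2\varepsilon)$ for $y>0$. For $y>x^*$, Proposition \ref{p:w} therefore gives
\[
\Ac F(y)-g(y)\ge v^*\big(k(y+2\varepsilon)-k(y)\big)\ge-2\varepsilon v^*\nu(x^*).
\]
For $0<y\le x^*$ it gives
\[
\Ac F(y)-g(y)\ge v^*k(y+2\varepsilon)-g(y)\ge-\psi(y+2\varepsilon)-2\varepsilon\|f'\|_\infty .
\]
By Proposition \ref{p:pool}, $\psi$ is increasing on $(0,x^*]$ and $\psi(s)\le\psi'(x^*)(s-x^*)$ for all $s>0$. With $c_1=-\psi(x^*-\delta/2)>0$, it follows that
\begin{equation}\label{e:up1}
\Ac F(y)\ge g(y)+c_1\1_{\{y<x^*-\delta\}}-C\varepsilon,\qquad y>0 .
\end{equation}

Next let $t<T$, so that $X_t>0$. If $G_t\le\varepsilon$, then $Y_t>-\varepsilon$ and $-F'(Y_t)=-w'(Y_t)\ge0$. If in addition $X_t>x^*+\delta$, then $-w'(Y_t)\ge c_2:=-w'(x^*+\delta/2)>0$. Hence in all cases
\begin{equation}\label{e:up2}
-u_tF'(Y_t)\ge c_2\,u_t\1_{\{X_t>x^*+\delta\}}-C_\varepsilon R_K\1_{\{G_t>\varepsilon\}} .
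\end{equation}
The discounted expectation of the last term is at most $C_\varepsilon R_K\gamma_K/\varepsilon$, which tends to zero. Insert \eqref{e:up1} and \eqref{e:up2} in \eqref{e:dynkin}. Letting $K\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{e:upper}
\limsup_{K\to\infty}\ \sup_u\Big\{J_K(x,u)+(c_1\wedge c_2)\,D_K(x,u;x^*,\delta)\Big\}\le V(x).
\end{equation}

\smallskip
\emph{Lower bound.} Let $u$ be a threshold rule. Take $0<\varepsilon<\frac12(x\wedge x^*)$ and let $\zeta$ rise on $[0,\varepsilon]$. Then $F(x)=V(x)$ and $F(Y_T)=0$. For $y\ge x^*$, \eqref{e:zeta} gives
\[
\Ac F(y)-g(y)\le v^*\big(k(y-\varepsilon)-k(y)\big)\le C\varepsilon .
\]
On $(0,x^*)$ we have $\Ac F-g\le C_\varepsilon$. If $X_t<x^*$, then $Y_t<x^*$ and $F'(Y_t)\ge0$. Otherwise $u_t\le\eta_K$. So $-u_tF'(Y_t)\le\eta_K\|F'\|_\infty$ at all times, and \eqref{e:dynkin} yields
\[
V(x)\le J_K(x,u)+C\varepsilon+C_\varepsilon\,\E\int_0^Te^{-\rho t}\1_{\{X_t<x^*\}}dt+o(1).
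\]
The process $X\wedge x^*$ increases at rate at least $R_K'$ on $\{X<x^*\}$, and it decreases only at jumps of $Z^K$. Therefore
\[
R_K'\int_0^{t\wedge T}\1_{\{X_s<x^*\}}ds\le x^*+Z^K_t\le x^*+\xi+\bar Z_t .
\]
Multiplying by $\rho e^{-\rho t}$ and integrating, we see that the expected discounted time in $\{X<x^*\}$ is at most $(x^*+\E\xi+r/\rho)/R_K'$. This tends to zero, so $\liminf_KJ_K(x,u)\ge V(x)$.

\smallskip
The two bounds show that $v_K(x)\to V(x)$ and that threshold rules are asymptotically optimal. For any asymptotically optimal family, \eqref{e:upper} then forces $D_K(x,u^K;x^*,\delta)\to0$.
\end{proof}

\begin{Remark}
The upper bound applies equally to $\mathbb G$-adapted controls. So a manager who foresees each cluster in full as soon as it starts does no better, to leading order, than one who reads only the water gauge.
\end{Remark}

\section{Sensitivity to the self-excitation}\label{s:sens}

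We now regard $x^*$ as a function of $\sigma$, or equivalently of $\theta=1/(2\sigma)$. Increasing the self-excitation increases $\sigma$ and decreases $\theta$.

\subsection{A single tipping point}

In this subsection the mean rainfall $r$ is fixed. By \eqref{e:sign}, we have to understand how $\Ic$ depends on $\theta$.

\begin{Proposition}\label{p:convex}
Let $0\le\mu\le r$ and $x>0$. If $f'(x)\ge0$, then $\theta\mapsto\Ic(x,\theta)$ is log-convex on $(0,\infty)$ or identically zero. If $f'(x)>0$, it is strictly convex.
\end{Proposition}

\begin{proof}
Log-convexity is preserved by sums, products, positive powers and integration against positive measures. If $h$ is concave, then $e^{-h}$ is log-convex, and so is $1/h$ when $h>0$. We use these facts repeatedly. Put
\[
M(s)=\int_0^\infty e^{-sy}(1+y/x)^{-3/2}dy .
\]
This function is log-convex, and $\bar\nu(x)=\nu(x)M(\theta)$. If $\mu=0$, then
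\begin{equation}\label{e:I0}
\Ic(x,\theta)=f'(x)\Big(\frac{\rho\sqrt\pi\,x^{3/2}}{r}\,\theta^{-1/2}e^{\theta x}+M(\theta)\Big),
\end{equation}
and the claims follow. Assume from now on that $\mu>0$. Then $N(x)=\nu(x)\,\Phi M(\theta+\Phi)$.

\smallskip
\emph{Step 1: the root $\Phi$ is concave in $\theta$.} Let $A=r/\mu\ge1$ and $s=\sqrt{\theta+\Phi}$. The equation for $\Phi$ reads $s^2-\theta=\rho/\mu+2A\sqrt\theta\,(s-\sqrt\theta)$. Its root greater than $\sqrt\theta$ is
\begin{equation}\label{e:s}
s=A\sqrt\theta+\sqrt{(A-1)^2\theta+\rho/\mu}.
\end{equation}
Consequently
\[
\Phi=\rho/\mu+2A(A-1)\theta+2A\sqrt{\theta\big((A-1)^2\theta+\rho/\mu\big)} .
\]
The geometric mean of two positive affine functions is concave. So $\Phi$ is concave and strictly increasing, and $1/\Phi$ is strictly log-convex.

\smallskip
\emph{Step 2: the cost of dry spells.} Let $f''$ denote the second derivative of $f$ as a positive measure. Then
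\[
\Sc f'(x)=f'(x)+\int_{(x,\infty)}e^{-\Phi(y-x)}f''(dy).
\]
By Step 1, this is log-convex in $\theta$ or identically zero. It remains to treat
\begin{equation}\label{e:split}
\frac{k(x)}{N(x)}=\frac{M(\theta)}{\Phi M(\theta+\Phi)}+\frac{\rho}{\nu(x)\,\Phi M(\theta+\Phi)} .
\end{equation}

\smallskip
\emph{Step 3: the first term.} The function $(1+y/x)^{-3/2}$ is completely monotone in $y$. So $M$ is a Stieltjes function, that is, a mixture of the functions $t\mapsto(t+u)^{-1}$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function \cite[Theorems 6.2 and 7.3]{SSV}. This means that
\[
\frac1{M(t)}=\alpha_0+\alpha_1t+\int_{(0,\infty)}\frac{t}{t+u}\,\varsigma(du),\qquad t>0,
\]
with $\alpha_0,\alpha_1\ge0$ and a positive measure $\varsigma$, none of which depends on $\theta$. Subtracting the values at $t=\theta+\Phi$ and $t=\theta$, we find
\[
\frac{M(\theta)}{\Phi M(\theta+\Phi)}=\frac1\Phi+M(\theta)\Big(\alpha_1+\int\frac{u\,\varsigma(du)}{(\theta+u)(\theta+\Phi+u)}\Big).
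\]
The functions $\Phi$, $\theta+u$ and $\theta+\Phi+u$ are positive and concave. So the right side is log-convex.

\smallskip
\emph{Step 4: the second term.} It equals
\[
\frac{\rho\sqrt\pi\,x^{3/2}}{r}\,e^{\theta x}\cdot\frac{\theta+\Phi}{\sqrt\theta\,\Phi}\cdot\Big(\frac{\alpha_0}{\theta+\Phi}+\alpha_1+\int\frac{\varsigma(du)}{\theta+\Phi+u}\Big).
\]
The first and last factors are log-convex. Since $\Phi=s^2-\theta$, the middle factor is
\[
\frac{s}{2\sqrt\theta}\Big(\frac1{s-\sqrt\theta}+\frac1{s+\sqrt\theta}\Big).
\]
By \eqref{e:s}, $s/\sqrt\theta=A+\big((A-1)^2+\rho/(\mu\theta)\big)^{1/2}$ is log-convex. Again by \eqref{e:s}, and because $A\ge1$, both $s-\sqrt\theta$ and $s+\sqrt\theta$ are positive and concave. So the middle factor is log-convex too.

\smallskip
Steps 2--4 show that $\Ic$ is log-convex or identically zero. If $f'(x)>0$, then $\Ic$ is the sum of convex functions and of the strictly log-convex function $\Sc f'(x)/\Phi$. It is therefore strictly convex.
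\end{proof}

\begin{Theorem}[Tipping point at fixed mean rainfall]\label{t:tip}
Assume (A) and (B), and fix $r\ge\mu$.
\begin{itemize}
\item[(i)] For every $x>0$ with $f'(x)\ge0$, the set $\{\sigma:x^*(\sigma)>x\}$ is an interval, possibly empty.
\item[(ii)] Suppose that $\mu=0$ or $x_0=0$. Then $x^*$ is continuous, $x^*>x_0$, and
\[
\lim_{\sigma\to0}x^*(\sigma)=\lim_{\sigma\to\infty}x^*(\sigma)=x_0 .
\]
There is a unique $\hat\sigma\in(0,\infty)$ such that the optimal level $K(1-x^*(\sigma))$ is strictly decreasing on $(0,\hat\sigma]$ and strictly increasing on $[\hat\sigma,\infty)$.
\end{itemize}
\end{Theorem}

\begin{proof}
By \eqref{e:sign}, the set in (i) corresponds to $\{\theta:\Ic(x,\theta)<g(x)\}$. This is an interval by Proposition \ref{p:convex}.

For (ii), we first check that $x^*>x_0$. This is clear if $x_0=0$. If $x_0>0$, then $\mu=0$ and $f'(x_0)=0$, so that $\Ic(x_0,\theta)=0<g(x_0)$ and \eqref{e:sign} applies.

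For $x>x_0$ we have $f'(x)>0$, so $\Ic(x,\cdot)$ is strictly convex and in particular continuous. Strict inequalities in \eqref{e:sign} then persist under small changes of $\theta$, which proves that $x^*$ is continuous. Since $N\le\nu$ and $\Sc f'\ge f'$,
\begin{equation}\label{e:lowI}
\Ic(x,\theta)\ge\rho f'(x)/\nu(x),\qquad x>x_0 .
\end{equation}
The right side tends to infinity as $\theta\to0$ and as $\theta\to\infty$. This gives the two limits, and so $x^*$ attains its maximum.

Let $\theta_1<\theta_2<\theta_3$ and $x=\min(x^*(\theta_1),x^*(\theta_3))$. By \eqref{e:sign}, $\Ic(x,\theta_i)\le g(x)$ for $i=1,3$. Strict convexity gives $\Ic(x,\theta_2)<g(x)$, that is,
\begin{equation}\label{e:quasi}
x^*(\theta_2)>\min\big(x^*(\theta_1),x^*(\theta_3)\big).
\end{equation}
Hence the maximiser is unique. Taking it as $\theta_1$ or $\theta_3$ in \eqref{e:quasi} gives strict monotonicity on each side.
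\end{proof}

\subsection{Location of the tipping point}

Write $\hat x=x^*(\hat\sigma)$ for the largest flood pool that any degree of clustering can justify. Let
\[
O(x)=\frac1\rho\int_x^\infty(y-x)\,\nu(y)\,dy .
\]
This is the expected discounted volume by which floods exceed a pool of size $x$.

\begin{Proposition}\label{p:locate}
Assume (A) and (B), and fix $r$.
\begin{itemize}
\item[(i)] If $\mu=0$, then
\[
\operatorname{sign}(\hat\sigma-\sigma)=\operatorname{sign}\big(x^*(\sigma)-\sigma-O(x^*(\sigma))\big).
\]
If also $\Ec>0$, then $\hat\sigma\to0$ as $\rho\to0$.
\item[(ii)] Under the assumptions of Theorem \ref{t:tip}(ii), as $P\to\infty$ with the other parameters fixed,
\[
\hat x\sim\hat\sigma\sim(2\pi e)^{-1/4}\sqrt{rP/q}.
\]
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Differentiating \eqref{e:I0} gives
\[
\partial_\theta\Ic(x,\theta)=\frac{\rho f'(x)}{\nu(x)}\big(x-\sigma-O(x)\big).
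\]
Evaluate this at $x=x^*(\theta)$, where $\Ic=g$. If it is positive, a slightly smaller $\theta$ has a larger pool by \eqref{e:sign}, so $\sigma<\hat\sigma$. The negative case is symmetric. If it vanishes, $\theta$ is the unique minimiser of $\Ic(x,\cdot)$. Every other $\theta$ then has a smaller pool, so $\sigma=\hat\sigma$.

Now fix $\sigma$ and let $\rho\to0$. The inequality $g(x^*)>0$ keeps $x^*$ bounded, so $O(x^*)\to\infty$. Hence $\hat\sigma<\sigma$ for all small $\rho$.

(ii) Write $\nu(x)=r\,h(\theta x)/x^2$ with $h(t)=\sqrt{t/\pi}\,e^{-t}$. The function $h$ increases to its maximum $h(\frac12)=(2\pi e)^{-1/2}$ and then decreases. Let $x_P=(rPh(\frac12)/q)^{1/2}$. We have $\Sc f'\le q$ and $\bar\nu(x)\le r/x$. Jensen's inequality gives $N(x)\ge\nu(x+\mu/\rho)$. Hence, as $x\to\infty$,
\[
\Ic\Big(x,\frac1{2x}\Big)\le(1+o(1))\,\frac{\rho qx^2}{r\,h(\frac12)}=(1+o(1))\,\rho P\,\frac{x^2}{x_P^2}.
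\]
For $x=(1-\delta)x_P$ with $0<\delta<1$ we have $g(x)\sim\rho P$. So \eqref{e:sign} gives $\liminf\hat x/x_P\ge1$. On the other hand, with $\hat\theta=1/(2\hat\sigma)$, \eqref{e:lowI} gives
\[
\Ec+\rho P\ge g(\hat x)=\Ic(\hat x,\hat\theta)\ge(1+o(1))\,\rho P\,\frac{\hat x^2}{x_P^2}\,\frac{h(\frac12)}{h(\hat\theta\hat x)} .
\]
Therefore $\hat x\sim x_P$ and $h(\hat\theta\hat x)\to h(\frac12)$. The latter implies $\hat\theta\hat x\to\frac12$.
\end{proof}

Since $\bar\nu(x+y)\le e^{-\theta y}\bar\nu(x)$, we have $O(x)\le2\sigma\bar\nu(x)/\rho$. So when $\mu=0$, the trend found in \cite{DGLS} holds for any dam with $x^*>3\sigma$ whose failure rate $\bar\nu(x^*)$ is below the discount rate. It is reversed whenever $x^*\le\sigma$. It is also reversed, at any given $\sigma$, for a sufficiently patient manager. Part (ii) uses the infinite depth of the reservoir, since $\hat x$ eventually exceeds $1$.

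\subsection{Fixed baseline intensity and the hydropower model}

In \cite{DGLS} the parameter $c$ varies while $a$ and $b$ stay fixed. Accordingly, let $b=b_0/\sqrt K$ with $b_0>0$ fixed. By \eqref{e:rsigma}, $r$ is then proportional to $\sqrt\sigma$, and
\[
\nu(y)=\nu_0\,y^{-3/2}e^{-\theta y}
\]
with a constant $\nu_0$ that does not depend on $\theta$. More self-excitation now means more floods of every size.

\begin{Theorem}[Tipping point at fixed baseline]\label{t:base}
Assume (A) and (B), let $\mu=0$, and fix $b_0$. There is a unique $\tilde\sigma\in(0,\infty)$ such that the optimal level is strictly decreasing on $(0,\tilde\sigma]$ and strictly increasing on $[\tilde\sigma,\infty)$. Moreover,
\[
\operatorname{sign}(\tilde\sigma-\sigma)=\operatorname{sign}\big(x^*(\sigma)-O(x^*(\sigma))\big).
\]
\end{Theorem}

\begin{proof}
For $\mu=0$, Proposition \ref{p:pool} remains valid at $\theta=0$, because $k$ is still strictly convex and decreasing with $k(0+)=\infty$. For $x>x_0$, the index
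\[
\Ic(x,\theta)=f'(x)\Big(\frac{\rho x^{3/2}}{\nu_0}e^{\theta x}+M(\theta)\Big)
\]
is continuous and strictly convex in $\theta\in[0,\infty)$, and tends to infinity with $\theta$. As in Theorem \ref{t:tip}, $x^*$ is continuous on $[0,\infty)$, exceeds $x_0$, tends to $x_0$ as $\theta\to\infty$, and satisfies \eqref{e:quasi}.

It remains to exclude a maximum at $\theta=0$. We have
\[
M'(0+)=-\int_0^\infty y\,(1+y/x)^{-3/2}dy=-\infty .
\]
Taking for $x$ the pool at $\theta=0$, we get $\Ic(x,\theta)<\Ic(x,0)=g(x)$ for small $\theta>0$. So the pool is larger at such $\theta$ than at $0$. Finally,
\[
\partial_\theta\Ic(x,\theta)=\frac{\rho f'(x)}{\nu(x)}\big(x-O(x)\big),
\]
and the criterion follows as in Proposition \ref{p:locate}(i).
\end{proof}

The model of \cite{DGLS} has some further features. The reservoir has a bottom, and we stop all outflows when it is empty. The spillway flow is $\beta_t\sqrt{2\mathrm g(H_t-h_0)}$, where $0\le\beta_t\le\beta^{max}$, $\mathrm g$ is gravity and $h_0<0$. The revenue $\Ec$ is earned only while a turbine runs. The turbine then uses a flow equal to a constant times $1/(H_t-h_0)$, and each switch on or off costs $\kappa$.

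\begin{Corollary}\label{c:source}
Consider that model with $\mu=0$, crest $K$, discount rate $\rho/K$, failure cost $KP$ and penalty $f(1-H/K)$, where $f$ satisfies (A). Keep $a$, $h_0$, $\kappa$ and the turbine parameters fixed. Let the rainfall satisfy (B), and let $K^{-1/2}\ll\beta^{max}\ll1$. Assume that $x^*<1$, which holds for all $\sigma$ if $f(1)\ge\Ec+\rho P$.

Then, for every initial $x\in(0,1)$, the value divided by $K$ tends to $V(x)-P$. Every family of policies attaining this limit satisfies $D_K(x,u^K;x^*,\delta)\to0$ for all $\delta>0$, where $u^K$ is its total outflow. In particular, if $f(1)\ge\Ec+\rho P$, the optimal level has exactly one tipping point in $c$, both at fixed mean rainfall and at fixed baseline.
\end{Corollary}

\begin{proof}
The sufficient condition for $x^*<1$ follows from $g(x^*)>0$ and $x^*>x_0$. The total outflow of any policy is at most $R_K:=C+\beta^{max}\sqrt{2\mathrm g(K-h_0)}$, which satisfies (B). So it is an admissible control $u$, and the payoff of the policy divided by $K$ is at most $J_K(x,u)-P$.

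Conversely, choose $x_1$ with $\max(x,x^*)<x_1<1$. Start the turbine at once, and stop it for good if $X$ reaches $x_1$. Open the spillway fully when $X<x^*$, and close it otherwise. The outflow is then at least $\beta^{max}\sqrt{2\mathrm gK(1-x^*)}\to\infty$ when $X<x^*$, and it is $O(1/K)$ otherwise. This is a threshold rule. Reaching $x_1$ takes a rescaled time at least of order $K$, and there are at most two switches. So the payoff divided by $K$ is $J_K(x,u)-P+o(1)$. Theorem \ref{t:policy} now gives the first two assertions, and Theorems \ref{t:tip} and \ref{t:base} give the last.
\end{proof}

\begin{Remark}
The experiments of \cite{DGLS} use $a=0.3$, $m=13$ and $c$ between $10^{-4}$ and $1$. The branching ratios tested nearest to one are about $0.43$ and $4.3$, both outside our regime. Our results therefore do not contradict those plots. They show that the monotonicity observed there is not a general property of the model.
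\end{Remark}

\section{Concluding Remarks}\label{s:end}

For a large dam under nearly critical rainfall, and under the assumptions of Theorem \ref{t:tip}(ii), stronger clustering first enlarges the flood pool and then shrinks it. There is exactly one turning point. Its existence does not depend on the details of the storm sizes, the kernel or the convex penalty. At fixed baseline it appears even without any demand for water, so a rising optimal level need not signal that drought has become the greater danger. It may mean that empty volume has ceased to be an economical defence against floods.

Our statements concern the limit $K\to\infty$ and determine the level up to $o(K)$. We have not treated supercritical rainfall, a spillway of fixed capacity, or a spillway large enough to drain a cluster while it is falling. When $\mu>0$, we have assumed that the release is permanent and that shortfalls are carried forward. It remains open whether the tipping point is unique when the reservoir can run dry and unmet demand is lost.

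\end{document}
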